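\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Logarithmic Law of Parsimony for Deep Linear Networks\\ without Whitening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yaras et al.\ proved that gradient descent from orthogonal initialization trains a deep linear network with $r$ outputs inside fixed subspaces of dimension $2r$, provided that the inputs are whitened. They left open whether an approximate law holds for other inputs. We prove that it does, for every input covariance, depth, initialization scale and orthogonal initialization. For sufficiently small learning rates, the entire trajectory stays within distance $\delta$ of a fixed block form whose active block has size $O(r\log(2\kappa)\log(C/\delta))$, where $\kappa$ is the condition number of the covariance on its range. Neither $C$ nor the admissible learning rate depends on the width, the training time or $\delta$, and convergence to a global minimizer is not assumed. For $\kappa\ge2$, a lower bound shows that this size is optimal up to an absolute factor as $\delta\to0$. We also give a version that allows weight decay and whose subspaces can be computed before training.
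\end{abstract}

\section{Introduction}\label{sec:intro}

Gradient descent (GD) often uses only a small part of the parameter space of a wide network. Deep linear networks (DLNs) have nonlinear training dynamics \cite{saxe,arora18}, yet they are simple enough for this observation to be made precise. The \emph{law of parsimony} of Yaras, Wang, Hu, Zhu, Balzano and Qu \cite[Theorem 1]{yaras23} does so. For a DLN with $r$ outputs and orthogonal initialization, each hidden weight matrix splits, in fixed bases, into a $2r\times2r$ block and a multiple of the identity. This law has since been used for compression and fine-tuning \cite{yaras24,kwon}, and it has an approximate counterpart for smooth two-layer networks \cite{xu}.

The theorems of \cite{yaras23,yaras24,xu} require whitened inputs. This is a real restriction, because whitening the data changes the GD trajectory. For a general covariance $\Sigma$, every step multiplies the residual by $\Sigma$ and can activate new directions. A direct perturbation argument loses a factor exponential in the training time. An experiment in \cite{yaras23} nevertheless suggests that the law survives approximately for well-conditioned inputs, and its proof is left open there.

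\paragraph{Contributions.} We settle this question for networks with few outputs, which is Case 2 of \cite[Theorem 1]{yaras23} and the setting of that experiment.
\begin{center}
\emph{Without whitening, the dimension in which learning takes place grows only\\ \textbf{logarithmically} with the condition number and with the inverse accuracy.}
\end{center}
\begin{itemize}
\item \textbf{A law for every covariance and all time.} The error of the block form decays geometrically in the size of the active block, uniformly in width and time (Theorem~\ref{thm:main}). The result concerns discrete GD, and the error has no floor set by the learning rate or the initialization scale.
\item \textbf{Optimality.} The exact law is false without whitening, and dimension of order $r\log\kappa\log(1/\delta)$ is necessary (Theorem~\ref{thm:lower}).
\item \textbf{Subspaces known in advance.} With a trajectory-dependent constant, the same decay holds for explicit subspaces, also under weight decay (Theorem~\ref{thm:prior}).
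\end{itemize}

\paragraph{Notations and Organization.} We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\Sigma^\dagger$ for the pseudoinverse. For a tuple $\Theta$ of matrices, $\|\Theta\|$ is the Euclidean norm of all its entries. For a sequence, $\Delta a(t)=a(t+1)-a(t)$. Section~\ref{sec:problem} fixes the setting, Section~\ref{sec:results} states the upper and lower bounds, and Section~\ref{sec:appli} gives the explicit subspaces. Section~\ref{sec:conclusion} discusses related work. All proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

\paragraph{Network and Data.} Let $L\ge2$ and $r\le d$. The parameters are $\Theta=(W_1,\dots,W_L)$, with $W_l\in\R^{d\times d}$ for $l<L$ and $W_L\in\R^{r\times d}$. Write $W_{j:i}=W_j\cdots W_i$, an empty product being the identity. Given $X\in\R^{d\times N}$ and $Y\in\R^{r\times N}$, set
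\[
P=W_{L:1},\qquad \ell(\Theta)=\tfrac12\|PX-Y\|_F^2,\qquad \Sigma=XX^\top,\qquad\Phi=YX^\top,\qquad\Gamma=P\Sigma-\Phi .
\]

\paragraph{Training via GD.} We start from any weights with
\begin{equation}\label{eq:init}
W_l(0)W_l(0)^\top=\eps^2I\qquad(1\le l\le L),
\end{equation}
where $\eps>0$. With learning rate $\eta>0$ and weight decay $\lambda\ge0$, the iteration is
\begin{equation}\label{eq:gd}
W_l(t+1)=(1-\eta\lambda)W_l(t)-\eta\,W_{L:l+1}(t)^\top\Gamma(t)W_{l-1:1}(t)^\top .
\end{equation}

\begin{defn}\label{def:pars}
Let $\rho(t)=\eps(1-\eta\lambda)^t$. GD is \emph{$(n,\delta)$-parsimonious up to time $T\in\mathbb N\cup\{\infty\}$} if there are orthogonal $d\times d$ matrices $V_1$ and $U_l=V_{l+1}=W_l(0)V_l/\eps$ $(l<L)$, independent of $t$, such that for all integers $0\le t\le T$
\[
\left\|W_l(t)-U_l\begin{bmatrix}\widetilde W_l(t)&0\\0&\rho(t)I_{d-n}\end{bmatrix}V_l^\top\right\|\le\delta\quad(l<L),\qquad
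\left\|W_L(t)-\begin{bmatrix}\widetilde W_L(t)&0\end{bmatrix}V_L^\top\right\|\le\delta
\]
for some $\widetilde W_l(t)\in\R^{n\times n}$ with $\widetilde W_l(0)=\eps I_n$ $(l<L)$ and some $\widetilde W_L(t)\in\R^{r\times n}$.
\end{defn}

In these terms, Case 2 of Theorem 1 and Lemma 2 in \cite{yaras23} say that GD is $(2r,0)$-parsimonious for all time when $\Sigma=I$ and $d>2r$.

\section{A Law of Parsimony for Arbitrary Input Covariance}\label{sec:results}

The following assumption only names the scales of the problem. Every data set with $X\ne0$ satisfies it for suitable $\mu,\beta,K$.

\begin{assum}\label{as:1}
The nonzero eigenvalues of $\Sigma$ lie in $[\mu,\beta]\subset(0,\infty)$, and
\[
K\ge\max\{2,\,L,\,r,\,\eps,\,1/\eps,\,\beta,\,1/\mu,\,\|\Phi\|\}.
\]
\end{assum}

Since $\Sigma$ may be singular, the case $N<d$ is included. So are hidden layers wider than the input: pad $X$ with zero rows and complete $W_1(0)/\eps$ to an orthogonal matrix. Put
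\begin{equation}\label{eq:theta}
\kappa=\frac\beta\mu,\qquad q=\max\{1,\lceil\log_4\kappa\rceil\},\qquad
\theta=\frac32\cdot\frac{\kappa^{1/(2q)}-1}{\kappa^{1/(2q)}+1}\le\frac12 .
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Under Assumption~\ref{as:1}, run GD \eqref{eq:gd} from \eqref{eq:init} with $\lambda=0$ and $\eta\le K^{-cL}$. For $T\in\mathbb N\cup\{\infty\}$, let
\[
\Lambda=\min\bigl\{1+\sqrt{\eta T},\ (Lr)^{cL^2r^4}\bigr\},\qquad J=\bigl\lceil\Lambda\,(K^{cL}\eta)^{1/6}\bigr\rceil .
\]
Then for every integer $k\ge1$, GD is $(n,\delta)$-parsimonious up to time $T$ with
\[
n\le r\bigl[(J+2)(qk+1)+2\bigr],\qquad \delta=K^{cL}\,2^J\Lambda^3\,\theta^k .
\]
In particular, if $\eta\le K^{-cL}\Lambda^{-6}$, then $J=1$ and every accuracy $\delta\in(0,1)$ is attained with
\begin{equation}\label{eq:dim}
n=O\Bigl(r\log(2\kappa)\bigl[\log(1/\delta)+L\log K+\log\Lambda\bigr]\Bigr),
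\end{equation}
where the implied constant is absolute.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $L\ge2$, $r\ge1$, $\eps>0$ and $\kappa>1$. There is $c_0>0$, depending only on these numbers, with the following property. Let $m\ge1$, $d=rm$, $\lambda=0$ and $\eta\le(2L\kappa\eps^{2L-2})^{-1}$. For every initialization \eqref{eq:init} there are data, with the spectrum of $\Sigma$ in $[1,\kappa]$ and $\|\Phi\|\le2\kappa\eps^L$, such that $(n,\delta)$-parsimony for all time with $n<rm$ forces
\[
\delta\ge c_0\exp(-2\pi^2m/\log\kappa).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. We first comment on them.

\paragraph{Uniformity in width and time.} Even for $T=\infty$, both $\Lambda$ and $J$ are bounded in terms of $L$ and $r$. Hence $n=O_K(1+\log(1/\delta))$ for every $\eta\le K^{-cL}$, whatever $d$ is. No spectral gap, rank condition or genericity is needed, so trajectories that linger near saddle points or converge to them are covered. A small initialization scale costs only $L\log(1/\eps)$ inside the bracket in \eqref{eq:dim}.

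\paragraph{Sharpness.} The examples in Theorem~\ref{thm:lower} share one value of $K$. Any bound on $n$ that is independent of the width must therefore be at least
\[
r\Bigl(\frac{\log\kappa}{2\pi^2}\log\frac{c_0}{\delta}-1\Bigr).
\]
For $\kappa\ge2$ and $\delta\to0$, this matches \eqref{eq:dim} up to an absolute factor. At the other end, $\theta=O(\kappa-1)$ as $\kappa\to1$, and the error vanishes at $\kappa=1$.

\paragraph{Idea of the proof.} For gradient flow,
\[
\frac{d}{dt}W_1^\top W_1=-\Sigma P^\top P-P^\top P\Sigma+\Phi^\top P+P^\top\Phi ,
\]
and balancedness keeps the rank of $W_1^\top W_1-\eps^2I$ at most $2r$. The Gramian $\int_0^TP^\top P\,dt$ thus solves a Lyapunov equation whose right side has rank at most $4r$, although the dynamics are nonlinear. Such solutions have geometrically decaying eigenvalues \cite{penzl,bt}. We then show that a direction on which the Gramian is small is almost untouched in \emph{every} layer. GD does not preserve balancedness. We bound the resulting error by the Gramian itself, which gives a Lyapunov inequality on a subspace of small codimension and avoids an error floor.

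\paragraph{Comparison to prior arts.} The exact laws in \cite{yaras23,yaras24} assume $\Sigma=I$. For anisotropic inputs, Watanabe, Karakida and Teramae \cite{watanabe} confine gradient flow to a low-dimensional subspace for all time. They treat two layers, one output and a covariance with a single spike, with an error proportional to the scale of a small (not necessarily orthogonal) initialization. Theorem~\ref{thm:main} allows any depth, number of outputs, spectrum and scale, and it reaches any accuracy.

\section{Application: Finding the Subspaces before Training}\label{sec:appli}

The bases in Theorem~\ref{thm:main} do not change with time, but their construction uses $J$ snapshots of the weights. For compression one wants to know them at initialization. This is possible if the constant may depend on the accumulated residual
\[
\mathcal I_T=\eta\sum_{t<T}\|\Gamma(t)\| .
\]

\begin{theorem}\label{thm:prior}
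There is an absolute constant $c$ with the following property. Under Assumption~\ref{as:1}, run GD from \eqref{eq:init} with $\eta\le K^{-cL}$ and $0\le\eta\lambda\le1/2$. Suppose that $\|W_l(t)\|\le K^5$ for all $l$ and all $t\le T$, which is automatic if $\lambda=0$, and that $\mathcal I_T<\infty$. Then for every $k\ge1$, GD is $(n,\delta)$-parsimonious up to time $T$ with
\[
n\le2r(qk+2),\qquad\delta=K^{cL}\exp(K^{cL}\mathcal I_T)\,\theta^k .
\]
The bases depend only on $\Sigma,\Phi,\Theta(0),\mu,\beta$ and $k$.
\end{theorem}

The proof is in Appendix~\ref{app:prior}. The active subspace is spanned by explicit rational functions of $\Sigma$ applied to the rows of $P(0)$ and $\Phi$; see \eqref{eq:subspace}. If GD converges linearly to a global minimizer of $\ell$, then $\mathcal I_\infty<\infty$ and one may take $T=\infty$. For $\Sigma=I$ the construction returns the span of the rows of $P(0)$ and $\Phi$ with zero error, which is the subspace of \cite{yaras23}.

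\section{Conclusion}\label{sec:conclusion}

For DLNs with few outputs, the law of parsimony survives the removal of whitening, at a logarithmic cost in dimension that cannot be avoided. We close with the origins of our tools and the limits of the results.

\paragraph{Linear networks.} Conservation of balancedness is due to \cite{arora18,du}. Its approximate form under GD, and its use for bounding the iterates, appear in \cite{arora19,nguegnang}. Lemma~\ref{lem:bounded} is a version of those arguments with width-independent constants.

\paragraph{Gramians and lengths of trajectories.} Eigenvalue decay for Lyapunov equations is classical \cite{penzl,bt}. Lemma~\ref{lem:adi} adapts the underlying alternating-direction iteration with geometric shifts \cite{pr} to an inequality. Mao et al.\ \cite{mao} used this decay to explain low-dimensional training trajectories of linear regression, whose dynamics are linear. Bounding the length of gradient trajectories by that of a talweg is an idea of Kurdyka and D'Acunto \cite{kurdyka,dk}; see \cite{josz} for length bounds for GD. We add a reduction that makes the bound independent of the width.

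\paragraph{Comparison to existing works.} For whitened data, the theorem of \cite{yaras23} permits any learning rate and any weight decay. We need a small learning rate, our constants are crude, and weight decay is covered only by Theorem~\ref{thm:prior}. We also do not treat Case 1 of that theorem, where the last layer is square and $\Phi$ has low rank. Its block form cannot survive unchanged. Indeed, $Y=0$, $\lambda=0$ and $W_l(0)=\eps I$ give $W_l(1)=\eps I-\eta\eps^{2L-1}\Sigma$. If $\Sigma$ has eigenvalues $\mu$ and $\beta$, each of multiplicity $d/2$, and $\eta$ is small, then a scalar block of size greater than $d/2$ incurs an error of at least $\eta\eps^{2L-1}(\beta-\mu)/2$. Whether a law holds there with a function of $\Sigma$ in place of the scalar block is left open.

\appendix
\section*{Appendix}

We write $a\lesssim b$ if $a\le K^{c'L}b$ for an absolute constant $c'$, and $O(b)$ for a quantity of norm $\lesssim b$. (Inside an exponent, $O(\cdot)$ hides an absolute constant.) The constant $c$ of the theorems is chosen last, larger than the finitely many constants $c'$ that occur. Thus $\eta$ times a quantity that is $\lesssim1$ is as small as we need.

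Let $O_0=I$ and $O_l=W_l(0)O_{l-1}/\eps$ for $l<L$. Replacing $W_l$ by $O_l^\top W_lO_{l-1}$ for $l<L$, and $W_L$ by $W_LO_{L-1}$, commutes with GD and preserves $P$ and Definition~\ref{def:pars}. So we assume
\[
W_l(0)=\eps I\quad(l<L),\qquad W_L(0)=\eps E,\qquad EE^\top=I_r .
\]
We use the abbreviations
\[
F_l=W_{l:1},\quad B_l=W_{L:l+1},\quad G_l=B_l^\top\Gamma F_{l-1}^\top,\quad F=F_{L-1},\quad M=W_1^\top W_1,\quad Z=W_{L-1}W_{L-1}^\top .
\]
Here $G_l=\nabla_{W_l}\ell$. Let $\cH=\operatorname{range}\Sigma$, which contains the rows of $\Phi$, and let $P_\star=\Phi\Sigma^\dagger$. After subtracting a constant, $\ell=\frac12\|(P-P_\star)\Sigma^{1/2}\|_F^2$. We write $\ell(t)=\ell(\Theta(t))$. A superscript $+$ denotes the value at time $t+1$.

\section{Proofs in Section~\ref{sec:results}}\label{app:main}

Except in Lemma~\ref{lem:leak}, we take $\lambda=0$ in this section.

\subsection{Balancedness, boundedness and path length}

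Since $G_lW_l^\top=W_{l+1}^\top G_{l+1}$, we have
\begin{equation}\label{eq:inter}
\Delta W_l\,W_l^\top=W_{l+1}^\top\Delta W_{l+1}\qquad(l<L).
\end{equation}
The first-order terms in $\Delta(W_{l+1}^\top W_{l+1}-W_lW_l^\top)$ therefore cancel. With
\[
\cE_l(t)=\sum_{s<t}\bigl(\Delta W_{l+1}^\top\Delta W_{l+1}-\Delta W_l\Delta W_l^\top\bigr)(s),
\]
we obtain
\begin{equation}\label{eq:bal}
W_{l+1}^\top W_{l+1}=W_lW_l^\top+\cE_l\quad(l\le L-2),\qquad W_L^\top W_L=Z-\eps^2(I-E^\top E)+\cE_{L-1}.
\end{equation}
A \emph{word} is a product of at most $2L$ factors from $\{W_j,W_j^\top:j<L\}$, all at the same time $t$. Write $A\equiv A'$ if $A-A'$ is a linear combination of matrices $S\cE_lS'$, with $S,S'$ words, whose coefficients have total absolute value $\lesssim1$. Then
\begin{align}
F_{l-1}^\top(W_l^\top W_l)^iF_{l-1}&\equiv M^{l-1+i}&&(l<L,\ i=0,1,2),\label{eq:wa}\\
FM^iF^\top&\equiv Z^{L-1+i}&&(i=0,1),\label{eq:wb}\\
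P^\top P-\eps^2F^\top E^\top EF&\equiv M^{L-1}(M-\eps^2I).\label{eq:wc}
\end{align}
To get \eqref{eq:wa} for $l\ge2$, replace the factors $W_l^\top W_l$ one at a time by $W_{l-1}W_{l-1}^\top$. This gives $F_{l-2}^\top(W_{l-1}^\top W_{l-1})^{i+1}F_{l-2}$. Continuing down to the first layer takes at most $L^2$ replacements. The same procedure, run upwards, gives \eqref{eq:wb}. Finally, \eqref{eq:wc} follows from \eqref{eq:bal} and from \eqref{eq:wa} with $l=L-1$ and $i=1,2$.

On the convex set $\cD=\{\Theta:\max_l\|W_l\|\le2K^5\}$ we have $\|\nabla\ell\|\lesssim1$ and $\|\nabla^2\ell\|\lesssim1$. These bounds do not involve $d$, because $\|\Gamma\|_F\le\sqrt r\|\Gamma\|\lesssim1$.

\begin{lemma}\label{lem:bounded}
For all $t$ and $l$, we have $\|W_l(t)\|\le K^5$ and $\ell(t+1)\le\ell(t)-\frac\eta2\|\nabla\ell(t)\|^2$. Consequently,
\begin{equation}\label{eq:small}
\|\Delta\Theta(t)\|\lesssim\eta,\qquad\|\cE_l(t)\|\le\sum_{s<t}\|\Delta\Theta(s)\|^2\le2\eta\ell(0)\lesssim\eta .
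\end{equation}
\end{lemma}

\begin{proof}
Note that $\|P_\star\|\le K^2$ and $\sqrt{2\ell(0)}\le2K^{L+1}$. Suppose that the norm bound holds up to time $t$. Then the iterates up to time $t+1$ lie in $\cD$. The descent inequality therefore holds for these steps, and so does the bound on $\cE_l(t+1)$.

Work at time $t+1$. By \eqref{eq:wc}, $M^{L-1}(M-\eps^2I)\preceq P^\top P+I$. For a unit vector $v\in\cH$ we have $|Pv|\le\|P_\star\|+\sqrt{2\ell(0)/\mu}\le K^{L+3}$. Since $s^L\le2s^{L-1}(s-\eps^2)+(2\eps^2)^L$ for $s\ge0$, Jensen's inequality gives
\[
|W_1v|^{2L}\le v^\top M^Lv\le2(K^{2L+6}+1)+K^{3L}\le K^{8L}.
\]
For $v\in\ker\Sigma$ we always have $\Gamma v=0$, so $W_1v=\eps v$. Thus $\|W_1\|^2\le K^8+K^2$. By \eqref{eq:bal}, $\|W_{l+1}\|^2\le\|W_l\|^2+\|\cE_l\|$. Hence $\|W_l\|^2\le K^8+K^2+1\le K^{10}$ for all $l$.
\end{proof}

\begin{lemma}\label{lem:length}
With $\Lambda$ as in Theorem~\ref{thm:main}, $\sum_{t<T}\|\Delta\Theta(t)\|\lesssim\Lambda$.
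\end{lemma}

\begin{proof}
By \eqref{eq:small} and Cauchy--Schwarz, the sum is $\lesssim\sqrt{\eta T}$. For the bound independent of $T$, we compare $\ell$ with one fixed polynomial in few variables.

Given $\Theta\in\cD$, put $W_1'=W_1\Sigma^{1/2}$, $W_l'=W_l$ for $l\ge2$, and $F_l'=W'_{l:1}$. Put $\Psi=P_\star\Sigma^{1/2}$ and $R=F'_L-\Psi$, so that $\ell=\frac12\|R\|_F^2$. The matrices $G_l'=B_l^\top RF_{l-1}'^\top$ satisfy $G_l'=G_l$ for $l\ge2$ and $G_1'\Sigma^{1/2}=G_1$. The rows of $G_1'$ lie in $\cH$, so $\|G_1'\|_F\le\sqrt K\|G_1\|_F$.

Let $Q_L=I_r$. Choose $Q_0,\dots,Q_{L-1}$, each with $\min\{d,2r\}$ orthonormal columns, as follows. The first $r$ columns of $Q_0$ are independent of $\Theta$, and their span contains the rows of $\Psi$. The range of $Q_0$ also contains the rows of $R$. For $1\le l<L$, the range of $Q_l$ contains the rows of $B_l$ and of $RF_l'^\top$. Set $w_l=Q_l^\top W_l'Q_{l-1}$. Induction on $l$ gives
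\[
w_{L:l+1}=B_lQ_l\quad(l\ge1),\qquad w_{L:1}=F_L'Q_0,\qquad RQ_0w_{l:1}^\top=RF_l'^\top Q_l\quad(l<L).
\]
The matrix $\Psi Q_0$ does not depend on $\Theta$. So $f(w)=\frac12\|w_{L:1}-\Psi Q_0\|_F^2$ is a fixed polynomial of degree $2L$ in at most $4Lr^2$ variables. The point $w$ just constructed has entries in $[-2K^6,2K^6]$ and satisfies
\[
f(w)=\ell(\Theta),\qquad\nabla_{w_l}f(w)=Q_l^\top G_l'Q_{l-1},\qquad\|\nabla f(w)\|\le\sqrt K\|\nabla\ell(\Theta)\| .
\]

Let $\varphi(s)$ be the minimum of $\|\nabla f\|$ on the level set $\{f=s\}$ in this cube. On the segment from $\Theta(t)$ to $\Theta(t+1)$ we have $\|\nabla\ell\|\le2\|\nabla\ell(t)\|$, and $\ell$ takes every value in $[\ell(t+1),\ell(t)]$. Hence $\varphi\le2\sqrt K\|\nabla\ell(t)\|$ on that interval, and the descent inequality gives
\[
\|\Delta\Theta(t)\|\le4\sqrt K\int_{\ell(t+1)}^{\ell(t)}\frac{ds}{\varphi(s)} .
\]
Summing over $t$ and applying Lemma~\ref{lem:talweg} shows that the total length is $\lesssim(Lr)^{O(L^2r^4)}$.
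\end{proof}

\subsection{The motion of one direction}

For $v\in\ker E$, define
\[
x_l=(W_l-\rho I)v,\quad y_l=(W_l^\top-\rho I)v\quad(l<L),\qquad x_L=W_Lv,\qquad p=Pv,\qquad\gamma=\Gamma v .
\]
Stack these as $x=(x_1,\dots,x_L)$, $y=(y_1,\dots,y_{L-1})$ and $\xi=(x,y)$. Then $\xi$ is linear in $v$, and $\xi(0)=0$. Define block matrices $\sB$ and $\sC$ by
\[
\sB x=\sum_{l=1}^L\rho^{l-1}B_lx_l,\qquad(\sC y)_l=\sum_{j<l}\rho^{l-j-1}B_l^\top\Gamma F_{j-1}^\top y_j .
\]

\begin{lemma}\label{lem:leak}
Let $\lambda\ge0$ and $a=1-\eta\lambda$. Then
\begin{equation}\label{eq:leak}
p=\sB x,\qquad x^+=ax-\eta(\sB^\top\gamma+\sC y),\qquad y^+=ay-\eta\,\sC^\top x .
\end{equation}
Suppose that a subspace $\cV\subset\cH\cap\ker E$ has codimension $n_0$ in $\cH$, and that $|\xi(t)|\le\delta|v|$ for all $v\in\cV$ and $t\le T$. Then GD is $(n,2\delta)$-parsimonious up to time $T$ with $n\le n_0+r$.
\end{lemma}

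\begin{proof}
Removing one factor at a time gives, for $0\le j<L$ and $1\le l\le L$,
\[
B_jv=\sum_{i>j}\rho^{i-j-1}B_ix_i,\qquad F_{l-1}^\top v=\rho^{l-1}v+\sum_{i<l}\rho^{l-i-1}F_{i-1}^\top y_i .
\]
Thus $p=\sB x$, $G_lv=(\sB^\top\gamma+\sC y)_l$ and $G_j^\top v=(\sC^\top x)_j$. This proves \eqref{eq:leak}.

If $v\in\ker\Sigma\cap\ker E$, then $\gamma=0$ at all times, so $\xi=0$ by \eqref{eq:leak}. The bound $|\xi|\le\delta|v|$ therefore holds on the orthogonal sum $\cV\oplus(\ker\Sigma\cap\ker E)$, whose codimension is some $n\le n_0+r$. Let $\Pi$ be the projection onto its orthogonal complement. For $l<L$ and $D_l=W_l-\rho I$,
\[
W_l-\Pi W_l\Pi-\rho(I-\Pi)=D_l(I-\Pi)+(I-\Pi)D_l\Pi .
\]
This has norm at most $2\delta$, and $\|W_L(I-\Pi)\|\le\delta$. Take all $U_l$ and $V_l$ equal to one orthogonal matrix whose first $n$ columns span the range of $\Pi$.
\end{proof}

We return to $\lambda=0$, so that $\rho=\eps$, and take $T$ finite. From now on we use only that $\Lambda\ge1$ and that the conclusion of Lemma~\ref{lem:length} holds. Put $b=\max\{1,\Lambda/J\}$. The definition of $J$ gives
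\begin{equation}\label{eq:etab}
\eta b^6\le K^{-cL}.
\end{equation}
Each step has length $\lesssim1$. We can therefore choose $0=T_0\le T_1\le\dots\le T_J=T$ with
\begin{equation}\label{eq:blocks}
\sum_{T_{j-1}\le t<T_j}\|\Delta\Theta(t)\|\lesssim b\qquad(1\le j\le J).
\end{equation}
For $v\in\ker E$ and $1\le j\le J$, define nonnegative numbers by
\[
\nu_j=\max_{t\le T_j}|\xi(t)|,\qquad e_j^2=\eta\sum_{t<T_j}\bigl(|p|^2+|\gamma|^2\bigr),\qquad H_j^2=e_j^2+b\sum_{i\le j}\nu_i^2 .
\]
For any such sequence $(a_j)$, write $\bar a=(\sum_j4^{-j}a_j^2)^{1/2}$. The next lemma is the core of the proof. Part (i) says that the end-to-end quantities $p$ and $\gamma$ control every layer. Part (ii) will give the Lyapunov inequality.

\begin{lemma}\label{lem:core}
Let $v\in\ker E$.
\begin{enumerate}
\item[(i)] We have $\bar H\lesssim b^3\bar e$. In particular, $\nu_J\lesssim2^Jb^{5/2}\bar e$.
\item[(ii)] The subspace $\mathcal K_j=F(T_j)^\top(\ker E)$ has dimension $d-r$. If also $v\in\mathcal K_j$, then
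\[
2\eta\sum_{t<T_j}\ip p\gamma\lesssim\eta H_j^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On $\cD$, the maps $\Theta\mapsto\sB$ and $\Theta\mapsto\sC$ have norms and Lipschitz constants $\lesssim1$. Fix $j$, and note that $e_j,\nu_j\le H_j$.

\emph{Step 1: the increments.} By \eqref{eq:leak}, $\sC y=-\Delta x/\eta-\sB^\top\gamma$ and $\sC^\top x=-\Delta y/\eta$. Hence
\[
\Delta\ip x{\sC y}=-\frac{|\Delta\xi|^2}\eta-\ip{\Delta x}{\sB^\top\gamma}+\ip{\Delta x}{\sC\Delta y}+\ip{x^+}{(\Delta\sC)y^+}.
\]
As $\eta\|\sC\|\le1/2$, the two middle terms sum to at most $|\Delta\xi|^2/(2\eta)+\eta|\sB^\top\gamma|^2$. Sum over $t<T_j$. The boundary term is $O(\nu_j^2)$, and by \eqref{eq:blocks} the last term contributes $O(b\sum_{i\le j}\nu_i^2)$. This gives the first of the bounds
\begin{equation}\label{eq:incr}
\sum_{t<T_j}|\Delta\xi|^2\lesssim\eta H_j^2,\qquad\sum_{t<T_j}|\Delta p|^2\lesssim\eta H_j^2 .
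\end{equation}
The second follows from $\Delta p=\sB^+\Delta x+(\Delta\sB)x$ and \eqref{eq:small}.

Call a vector $u$ \emph{close} if $u=\tau v+O(\nu_j)$ for a scalar $|\tau|\lesssim1$. By telescoping, a word at a time $t\le T_j$ maps close vectors to close vectors. We have $\Delta W_lv=\Delta x_l$ for $l\le L$ and $\Delta W_l^\top v=\Delta y_l$ for $l<L$. For a fixed close $u$, \eqref{eq:incr} and \eqref{eq:small} therefore give
\[
\sum_{s<T_j}\bigl(|\Delta W_{l+1}(s)u|^2+|\Delta W_l(s)^\top u|^2\bigr)\lesssim\eta H_j^2\qquad(l<L).
\]
By Cauchy--Schwarz, for close $u,u'$ and any time $t\le T_j$,
\begin{equation}\label{eq:close}
|u^\top\cE_lu'|\lesssim\eta H_j^2,\qquad\text{and hence}\qquad|u^\top(A-A')u|\lesssim\eta H_j^2\quad\text{whenever }A\equiv A'.
\end{equation}

\emph{Step 2: pointwise bounds.} Put $\zeta_j=(e_jH_j+\eta H_j^2)^{1/2}$, so that $e_j\le\zeta_j$. Define
\[
f_l=F_lv\quad(0\le l\le L),\qquad g_l=(W_l^\top W_l-\eps^2I)f_{l-1}\quad(1\le l<L).
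\]
We claim that
\begin{equation}\label{eq:point}
|p(t)|+\max_l|g_l(t)|\lesssim\zeta_j\qquad(t\le T_j).
\end{equation}
The bound on $p$ follows from $|p(t)|^2=\sum_{s<t}(2\ip p{\Delta p}+|\Delta p|^2)$ and \eqref{eq:incr}. Next, $\Delta W_1v=-\eta B_1^\top\gamma$ and $B_1W_1v=p$. Expanding $\Delta|W_1v|^2$ thus gives
\begin{equation}\label{eq:first}
v^\top(M(t)-\eps^2I)v=\sum_{s<t}\bigl(-2\eta\ip p\gamma+|\Delta x_1|^2\bigr)=O(\zeta_j^2).
\end{equation}
For $s\ge0$ we have
\begin{equation}\label{eq:scalar}
0\le\eps^{2L-4}(s-\eps^2)^2\le s^{L-1}(s-\eps^2)-\eps^{2L-2}(s-\eps^2).
\end{equation}
Apply this to $M$ and evaluate the quadratic forms at $v$. By \eqref{eq:wc}, \eqref{eq:close} and \eqref{eq:first},
\[
\eps^{2L-4}|g_1|^2\le|p|^2-\eps^2|EFv|^2+O(\zeta_j^2)\lesssim\zeta_j^2 .
\]
Finally, \eqref{eq:wa} and \eqref{eq:close} give $|g_l|^2=g_1^\top M^{l-1}g_1+O(\eta H_j^2)$. This proves \eqref{eq:point}.

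\emph{Step 3: drift of the hidden directions.} Consider a step with $T_{j-1}\le t<T_j$, and put $\omega_l=\Delta W_lf_{l-1}$. We have $W_l^\top f_l=\eps^2f_{l-1}+g_l$. Applying \eqref{eq:inter} to $f_l$ gives $\eps^2\omega_l+\Delta W_lg_l=W_{l+1}^\top\omega_{l+1}$. By downward induction,
\[
\omega_l=\eps^{-2(L-l)}B_l^\top\omega_L+O(\|\Delta\Theta\|\zeta_j).
\]
Insert this in the exact identity $\Delta f_l=\sum_{i\le l}W^+_{l:i+1}\omega_i$ to get
\begin{equation}\label{eq:df}
\Delta f_l=A_l\omega_L+O\bigl(\|\Delta\Theta\|(\zeta_j+|\omega_L|)\bigr),\qquad A_l=\sum_{i\le l}\eps^{-2(L-i)}W_{l:i+1}B_i^\top .
\end{equation}
Now $f_L=p$, and $A_L=\sum_i\eps^{-2(L-i)}B_iB_i^\top\succeq I_r$ because $B_L=I_r$. Since $|\Delta p|\lesssim\zeta_j$ and $\|\Delta\Theta\|\lesssim\eta$, the case $l=L$ of \eqref{eq:df} gives $|\omega_L|\lesssim\zeta_j$. Solving that case for $\omega_L$ and substituting,
\[
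\Delta f_l=S_l\Delta p+O(\|\Delta\Theta\|\zeta_j),\qquad S_l=A_lA_L^{-1}.
\]
As $A_L\succeq I_r$, the map $\Theta\mapsto S_l$ has norm and Lipschitz constant $\lesssim1$ on $\cD$. Summation by parts gives
\[
\sum_{s<t}S_l(s)\Delta p(s)=S_l(t)p(t)-\sum_{s<t}\Delta S_l(s)\,p(s+1).
\]
Using \eqref{eq:blocks} and \eqref{eq:point} on each block, we get $|f_l(t)-\eps^lv|\lesssim b\sum_{i\le j}\zeta_i$ for all $l<L$ and $t\le T_j$. Write $h_l=f_l-\eps^lv$. For $l<L$,
\[
\eps^{l-1}x_l=h_l-W_lh_{l-1},\qquad\eps^ly_l=g_l+\eps^2h_{l-1}-W_l^\top h_l,\qquad\eps^{L-1}x_L=p-W_Lh_{L-1}.
\]
It follows that $\nu_j\lesssim b\sum_{i\le j}\zeta_i$.

\emph{Step 4: proof of (i).} Young's convolution inequality with the kernel $(2^{-i})_{i\ge0}$ gives $\bar\nu\lesssim b\bar\zeta$. Moreover, $\bar\zeta^2\le\bar e\bar H+\eta\bar H^2$ and $\bar H^2\le\bar e^2+\frac43b\bar\nu^2$. Since $\bar e\le\bar H$,
\[
\bar H^2\lesssim b^3(\bar e\bar H+\eta\bar H^2).
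\]
By \eqref{eq:etab}, the last term can be absorbed on the left. Hence $\bar H\lesssim b^3\bar e$. The second assertion follows from $4^{-J}b\nu_J^2\le\bar H^2$.

\emph{Step 5: proof of (ii).} Work at time $T_j$. For $u\in\ker E$, \eqref{eq:bal} gives
\begin{equation}\label{eq:Z}
u^\top(Z-\eps^2I)u=|W_Lu|^2-u^\top\cE_{L-1}u .
\end{equation}
If $|u|=1$, then \eqref{eq:wb}, \eqref{eq:small}, Jensen's inequality and \eqref{eq:Z} yield
\[
|F^\top u|^2\ge(u^\top Zu)^{L-1}-O(\eta)\ge\eps^{2L-2}/2 .
\]
So $F^\top$ is injective on $\ker E$, and its inverse there has norm $\lesssim1$. In particular, $\dim\mathcal K_j=d-r$.

Let $v=F^\top u$ with $u,v\in\ker E$. Then $u-\eps^{1-L}v\in\ker E$, and its image under $F^\top$ is $v-\eps^{1-L}F^\top v=O(\nu_j)$. Thus $u$ is close. By \eqref{eq:wb}, \eqref{eq:close}, \eqref{eq:scalar} and \eqref{eq:Z},
\begin{align*}
v^\top(\eps^2I-M)v&=-u^\top Z^{L-1}(Z-\eps^2I)u+O(\eta H_j^2)\\
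&\le-\eps^{2L-2}u^\top(Z-\eps^2I)u+O(\eta H_j^2)\lesssim\eta H_j^2 .
\end{align*}
By the identity in \eqref{eq:first}, $2\eta\sum_{t<T_j}\ip p\gamma=v^\top(\eps^2I-M)v+\sum_{t<T_j}|\Delta x_1|^2$. The bound \eqref{eq:incr} completes the proof.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $T$ be finite. On $\cH$ define the positive semidefinite form
\[
\ip vw_*=\sum_{j=1}^J4^{-j}\,\eta\sum_{t<T_j}\ip{P(t)v}{P(t)w},
\]
and the subspaces
\[
\cG=\cH\cap\ker E\cap\ker\Phi\cap\bigcap_{j=1}^J\mathcal K_j,\qquad\cG'=\cH\cap\ker P_\star .
\]
Their codimensions in $\cH$ are at most $(J+2)r$ and $r$.

For $v\in\cG$ we have $\gamma=P\Sigma v$, so $\bar e^2=|v|_*^2+|\Sigma v|_*^2$. Lemma~\ref{lem:core} gives
\[
2\ip v{\Sigma v}_*\lesssim\eta\bar H^2\lesssim\eta b^6\bigl(|v|_*^2+|\Sigma v|_*^2\bigr).
\]
By \eqref{eq:etab} and $q\le K$, hypothesis \eqref{eq:lyap} of Lemma~\ref{lem:adi} holds.

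For $v\in\cG'$ we have $\Gamma\Sigma^\dagger v=Pv$. Since $\eta P^\top\Gamma=-W_1^\top\Delta W_1$,
\[
\eta|Pv|^2=-v^\top W_1^\top\Delta W_1\Sigma^\dagger v\lesssim\|\Delta\Theta\|\,|v|^2 .
\]
By Lemma~\ref{lem:length}, $|v|_*\lesssim\Lambda^{1/2}|v|$ on $\cG'$.

Lemma~\ref{lem:adi} now gives a subspace $\cV\subset\cG$, of codimension at most $(J+2)r(qk+1)+r$ in $\cH$, on which $\bar e\lesssim\Lambda^{1/2}\theta^k|v|$. By Lemma~\ref{lem:core}(i) and $b\le\Lambda$,
\[
\max_{t\le T}|\xi(t)|\lesssim2^J\Lambda^3\theta^k|v|\qquad(v\in\cV).
\]
Lemma~\ref{lem:leak} gives the claimed $n$ and $\delta$.

If $T=\infty$, run this argument on every finite horizon, with the values of $\Lambda$ and $J$ that belong to $T=\infty$. Along a subsequence of horizons, the subspaces $\cV$ have constant dimension and converge in the Grassmannian. The last display then holds on the limit subspace for every $t$, and Lemma~\ref{lem:leak} applies again. Finally, \eqref{eq:dim} follows from $\theta\le1/2$ with $k=\lceil\log_2(2K^{cL}\Lambda^3/\delta)\rceil$.
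\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescaling $(W_l,Y,\eta)$ to $(W_l/\eps,\,Y/\eps^L,\,\eta\eps^{2L-2})$ reduces the claim to $\eps=1$. Below, $C,c_1,c_2$ are positive constants depending only on $L,r,\kappa$.

\emph{The data.} Let $h=(\log\kappa)/m$ and $\sigma(s)=\eta Ls/(2-\eta Ls)$. Since $\sigma(\kappa)/\sigma(1)\ge\kappa$, there are $s_1,\dots,s_m\in[1,\kappa]$ with $\sigma_j:=\sigma(s_j)=\sigma(1)e^{(j-1)h}$. For a small $\alpha\in(0,1)$, put
\[
\Sigma=I_r\otimes\operatorname{diag}(s_1,\dots,s_m),\qquad R_0=\frac\alpha{\sqrt m}\,I_r\otimes\mathbf 1_m^\top,\qquad P_\star=E-R_0,
\]
and take $X=\Sigma^{1/2}$ and $Y=P_\star X$. Then $\|\Phi\|\le2\kappa$. Write $R_t=P(t)-P_\star$ and $A=I-\eta L\Sigma$.

\emph{Linearization.} We have $\Delta R_t=-\eta\sum_lB_l^+B_l^\top R_t\Sigma F_{l-1}^\top F_{l-1}$. At time $0$, $B_lB_l^\top=I$ and $F_{l-1}^\top F_{l-1}=I$. As long as $\|\Theta(t)-\Theta(0)\|\le1$ and $\|R_t\|_F\le1$, it follows that
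\[
\|\Delta\Theta(t)\|\le C\eta\|R_t\|_F,\qquad\|R_{t+1}-R_tA\|_F\le C\eta\bigl(\|\Theta(t)-\Theta(0)\|+\|R_t\|_F\bigr)\|R_t\|_F .
\]
Also $\|A\|\le1-\eta L\le1-2\eta$. If $\alpha$ is below a constant depending only on $L,r,\kappa$, induction gives $\|R_t\|_F\le\sqrt r\alpha(1-\eta)^t$ and $\|\Theta(t)-\Theta(0)\|\le C\alpha$ for all $t$. Summing the errors,
\begin{equation}\label{eq:lin}
\sup_t\|R_t-R_0A^t\|_F\le C\alpha^2 .
\end{equation}

\emph{Every direction is used.} Let $a_j=1-\eta Ls_j=(1-\sigma_j)/(1+\sigma_j)$. Then
\[
\sum_{t\ge0}(a_ia_j)^t=\frac{(1+\sigma_i)(1+\sigma_j)}{4\sqrt{\sigma_i\sigma_j}}\operatorname{sech}\frac{(i-j)h}2 .
\]
Use the Fourier integral $\operatorname{sech}(x/2)=\int_\R e^{\mathrm i\omega x}\operatorname{sech}(\pi\omega)\,d\omega$. For $z\in\R^m$, restricting the integral to $|\omega|\le\pi/h$ gives
\[
\sum_{i,j}z_iz_j\operatorname{sech}\frac{(i-j)h}2=\int_\R\Bigl|\sum_jz_je^{\mathrm ijh\omega}\Bigr|^2\operatorname{sech}(\pi\omega)\,d\omega\ge\frac{2\pi}he^{-\pi^2/h}|z|^2 .
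\]
Apply this to each of the $r$ blocks of a unit vector $v\in\R^{rm}$. Since $\sigma_j\le\eta L\kappa$ and $mh=\log\kappa$,
\[
\eta\sum_{t\ge0}|R_0A^tv|^2\ge\frac{\pi\alpha^2}{2L\kappa\log\kappa}\,e^{-\pi^2/h}.
\]
On the other hand, $\eta\sum_t|R_0A^tv|\le\alpha/L$. Therefore
\begin{equation}\label{eq:used}
\sup_t|R_0A^tv|\ge c_1\alpha e^{-\pi^2/h}\qquad\text{for every unit vector }v.
\end{equation}

\emph{Conclusion.} Suppose that GD is $(n,\delta)$-parsimonious for all time with $n<d$. Let $v_l$ be the last column of $V_l$. Then $|W_lv_l-v_{l+1}|\le\delta$ for $l<L$, and $|W_Lv_L|\le\delta$. Telescoping gives $|P(t)v_1|\le C\delta$ for all $t$. As $P(t)\to P_\star$, we also get $|R_tv_1|\le C\delta$. By \eqref{eq:lin} and \eqref{eq:used},
\[
c_1\alpha e^{-\pi^2/h}\le C\alpha^2+C\delta .
\]
Choosing $\alpha=c_2e^{-\pi^2/h}$ with $c_2$ small gives $\delta\ge c_0e^{-2\pi^2/h}$.
\end{proof}

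\section{Proofs in Section~\ref{sec:appli}}\label{app:prior}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
For $\lambda=0$ the bound on the weights is Lemma~\ref{lem:bounded}. The subspace below does not depend on $T$, so we may take $T$ finite. Let $a=1-\eta\lambda\in[\frac12,1]$. We have $\|\sB\|\lesssim1$ and $\|\sC\|\lesssim\|\Gamma\|$. For $v\in\ker E$, expanding \eqref{eq:leak} gives
\begin{align*}
|\xi^+|^2&\le(1+\eta\|\sC\|)^2|\xi|^2-2a\eta\ip p\gamma+2\eta^2\ip{\sC y}{\sB^\top\gamma}+\eta^2|\sB^\top\gamma|^2\\
&\le e^{2\eta\|\sC\|}|\xi|^2-2a\eta\ip p\gamma+2\eta^2|\sB^\top\gamma|^2,
\end{align*}
where we used $(1+s)^2+s^2\le e^{2s}$ for $s\ge0$. With $\chi_t=\exp(-2\eta\sum_{s\le t}\|\sC(s)\|)$, summation yields
\begin{equation}\label{eq:weighted}
0\le\chi_{t-1}|\xi(t)|^2\le\eta\sum_{s<t}\chi_s\bigl(-2a\ip p\gamma+2\eta|\sB^\top\gamma|^2\bigr)\qquad(t\le T).
\end{equation}
Define
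\[
\ip vw_*=\eta\sum_{t<T}\chi_t\ip{P(t)v}{P(t)w},\qquad\cG=\cH\cap\ker E\cap\ker\Phi,\qquad\cG'=\cH\cap\ker P_\star .
\]
On $\cG$ we have $\gamma=P\Sigma v$. So \eqref{eq:weighted} at $t=T$ gives $2\ip v{\Sigma v}_*\lesssim\eta|\Sigma v|_*^2$, which implies \eqref{eq:lyap}. For general $t\le T$ it gives
\[
|\xi(t)|^2\lesssim\chi_{T-1}^{-1}\bigl(|v|_*^2+|\Sigma v|_*^2\bigr),\qquad\text{where }\log\chi_{T-1}^{-1}\lesssim\mathcal I_T .
\]
On $\cG'$ we have $Pv=\Gamma\Sigma^\dagger v$. Since $\|\Gamma\|\lesssim1$, this gives $|v|_*^2\lesssim\mathcal I_T|v|^2\le e^{\mathcal I_T}|v|^2$. Apply Lemma~\ref{lem:adi} with $n_1=2r$ and $n_2=r$, and then Lemma~\ref{lem:leak}. This gives $n\le2r(qk+1)+2r$ and the stated $\delta$. The subspace \eqref{eq:subspace} involves only $\Sigma,\cG,\cG',\mu,\beta$ and $k$.
\end{proof}

\section{Auxiliary Results}

\begin{lemma}\label{lem:adi}
Let $\Sigma$ be symmetric on a Euclidean space $\cH$, with spectrum in $[\mu,\beta]\subset[1/K,K]$, and let $q,\theta$ be as in \eqref{eq:theta}. Let $\ip\cdot\cdot_*$ be a positive semidefinite symmetric form on $\cH$ with seminorm $|\cdot|_*$. Let $\cG,\cG'$ be subspaces of codimension at most $n_1,n_2$. Suppose that $|v|_*\le D|v|$ on $\cG'$ and that
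\begin{equation}\label{eq:lyap}
2\ip v{\Sigma v}_*\le\frac{|v|_*^2+|\Sigma v|_*^2}{4qK}\qquad(v\in\cG).
\end{equation}
Then for every $k\ge1$ there is a subspace $\cV\subset\cG$, of codimension at most $n_1(qk+1)+n_2$ in $\cH$ and independent of the form, on which
\[
\bigl(|v|_*^2+|\Sigma v|_*^2\bigr)^{1/2}\le2K^2D\,\theta^k|v| .
\]
\end{lemma}

\begin{proof}
For $v\in\cG$ and $z\in[\mu,\beta]$, put $a_\pm=|(\Sigma\pm zI)v|_*$. Then $a_+^2-a_-^2=4z\ip v{\Sigma v}_*$ and $a_+^2+a_-^2=2(z^2|v|_*^2+|\Sigma v|_*^2)$. As $z\le K\min\{1,z^2\}$, \eqref{eq:lyap} gives $a_+^2-a_-^2\le(a_+^2+a_-^2)/(4q)$. By convexity of $\operatorname{artanh}$ on $[0,1)$,
\begin{equation}\label{eq:shift}
a_+\le e^{\operatorname{artanh}(1/(4q))}a_-\le(5/3)^{1/(2q)}a_-\le(3/2)^{1/q}a_- .
\end{equation}
Let $z_j=\mu\kappa^{(j-1/2)/q}$ for $1\le j\le q$, extended with period $q$. For $v\in\cH$ put
\[
w_0=(\Sigma-\mu I)v,\qquad w_j=(\Sigma-z_jI)(\Sigma+z_jI)^{-1}w_{j-1},
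\]
and define
\begin{equation}\label{eq:subspace}
\cV=\bigl\{v\in\cG:\ (\Sigma+z_jI)^{-1}w_{j-1}\in\cG\text{ for }1\le j\le qk,\ \ w_{qk}\in\cG'\bigr\}.
\end{equation}
Its codimension is at most the stated number. For $v\in\cV$, \eqref{eq:shift} gives $|w_{j-1}|_*\le(3/2)^{1/q}|w_j|_*$. Hence $|w_0|_*\le(3/2)^kD|w_{qk}|$.

Every $s\in[\mu,\beta]$ is within a factor $\kappa^{1/(2q)}$ of one of $z_1,\dots,z_q$. For that shift $|s-z_j|/(s+z_j)\le2\theta/3$, and for the others the ratio is at most $1$. So $|w_{qk}|\le(2\theta/3)^kK|v|$, and $|w_0|_*\le KD\theta^k|v|$. Finally, \eqref{eq:shift} with $z=\mu$ gives
\[
|v|_*^2+|\Sigma v|_*^2\le\tfrac12K^2(a_+^2+a_-^2)\le2K^2|w_0|_*^2 .\qedhere
\]
\end{proof}

The last lemma uses quantifier elimination in the following form \cite[Part I, Theorem 1.2]{renegar}. Consider a formula $\exists w\in\R^m\,\forall w'\in\R^m\,(\cdots)$ with one free real variable, whose atoms involve $s\ge2$ real polynomials of degree at most $D\ge2$. It is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $(sD)^{O(m^2)}$. In particular, the subset of $\R$ that it defines has at most $(sD)^{O(m^2)}$ connected components.

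\begin{lemma}\label{lem:talweg}
Let $f$ be a polynomial of degree at most $D\ge2$ on the cube $Q=[-R,R]^m$. For $s\in f(Q)$, let $\varphi(s)=\min\{|\nabla f(w)|:w\in Q,\ f(w)=s\}$. Then
\[
\int_{f(Q)}\frac{ds}{\varphi(s)}\le R\,(mD)^{O(m^2)}.
\]
\end{lemma}

\begin{proof}
Let $w(s)$ be the point of the compact set $Q\cap\{f=s\}$ at which $(|\nabla f(w)|^2,w_1,\dots,w_m)$ is lexicographically least. The map $s\mapsto w(s)$ is semialgebraic, hence $C^1$ outside a finite set. Differentiating $f(w(s))=s$ there gives $1\le\varphi(s)|w'(s)|$. The integral is therefore at most $\sum_i\int|w_i'(s)|\,ds$.

For fixed $i$ and $a$, the set $\{s:w_i(s)=a\}$ is defined by a formula of the above type: there is $w\in Q$ with $f(w)=s$ and $w_i=a$ whose tuple is lexicographically at most that of every $w'\in Q$ with $f(w')=s$. The number of polynomials is at most an absolute constant times $m$, and their degrees are at most $2D$. So the set has at most $N_0=(mD)^{O(m^2)}$ isolated points. Every point of it at which $w_i'$ exists and is nonzero is isolated. The change of variables formula gives $\int|w_i'|\,ds\le2RN_0$, and summing over $i$ proves the lemma.
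\end{proof}

\end{document}
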